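\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm{H}}}
\newcommand{\Par}{\mathrm{Parents}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\Wg}{W^{\mathrm{g}}}
\newcommand{\Wb}{W^{\mathrm{b}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
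\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Robust Learning of Fixed-Structure Bayesian Networks\\ with Arbitrarily Rare Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of learning a discrete Bayesian network with a known graph when an adversary replaces an $\eps$-fraction of the samples. The known efficient algorithms with dimension-independent error need every conditional probability to be bounded away from $0$ and $1$, and every configuration of a node's parents to be more likely than $\eps$. We remove both lower bounds. For networks of bounded in-degree, we ask only that changing the parents of a node change its conditional probabilities by a bounded factor. Even this may fail on a prescribed set of edges that contains no long path. Our algorithm runs in polynomial time, uses $\widetilde O(m/\eps^2)$ samples for a table of size $m$, and has total variation error $\eps\cdot\mathrm{polylog}(1/\eps)$. The error does not depend on the dimension, the alphabet size, or the smallest probability in the model. In particular, we obtain nearly optimal error for all networks of bounded depth and in-degree, with no assumption on their tables.
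\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian network describes a high-dimensional distribution through a directed acyclic graph and a table of conditional probabilities. If the graph is known and the data are clean, the table can be learned by counting. If a small fraction of the data is corrupted, counting incurs an error that grows with the dimension.

Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} gave the first efficient algorithm that avoids this growth. They consider binary networks in which all conditional probabilities lie in $[c,1-c]$ and every configuration of the parents of a node has probability at least $\alpha$. With an $\eps$-fraction of corrupted samples, their error is $O(\eps\sqrt{\log(1/\eps)}/(\alpha c))$, provided $\alpha=\Omega(\eps\sqrt{\log(1/\eps)}/c)$. Cheng and Lin~\cite{CL21} improved the error to $O(\eps\sqrt{\log(1/\eps)/(\alpha c)})$ and the running time to nearly linear, under assumptions of the same kind.

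These assumptions rule out rare events. One disease with prevalence below $\eps$, or one parent variable with more than $1/\eps$ values, puts a model outside both theorems. Rare configurations also cannot be ignored, because in high dimensions a typical sample may contain many of them.

\begin{question}[Robust Learning with Rare Configurations]\label{question}
Can a Bayesian network be learned efficiently, with error close to $\eps$, when its conditional probabilities and the probabilities of its parental configurations may be far smaller than $\eps$?
\end{question}

\subsection{Formal Setting and Our Results}\label{ssec:results}

We use the corruption model of~\cite{DKK16,CDKS18}.

\begin{definition}[$\eps$-Corrupted Samples]
Draw $N$ independent samples from $P$. An adversary who sees $P$ and the samples replaces at most $\eps N$ of them by points of its choice. The result is an $\eps$-corrupted set of samples from $P$.
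\end{definition}

\paragraph{Bayesian Networks.}
Let $G$ be a directed acyclic graph on $[d]$, numbered in topological order, and let $\Sigma$ be a finite alphabet. A \emph{row} is a pair $k=(i,\Pi_k)$, where $\Pi_k$ is an assignment to $\Par(i)$. An \emph{entry} is a pair $e=(k,b)$ with $b\in\Sigma$. A \emph{table} $p$ gives a distribution $p_k=(p_{k,b})_{b\in\Sigma}$ for each row. It defines a Bayesian network $P$ on $\Sigma^d$: the nodes are drawn in order, and $X_i$ is drawn from $p_k$ when its parents take the values $\Pi_k$. We write $\pi_k$ for the probability under $P$ that they take these values.

We allow some edges of $G$, possibly none, to be designated \emph{strong}. The others are \emph{weak}. Two rows are \emph{siblings} if they belong to the same node and agree on its strong parents.

\begin{definition}[Moderate Networks]\label{def:moderate}
A table $p$, and the network it defines, is \emph{$\Lambda$-moderate} if $p_{k',b}\le\Lambda p_{k,b}$ for all siblings $k,k'$ and all $b\in\Sigma$.
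\end{definition}

Thus the weak parents can change a probability by a factor of at most $\Lambda$, and the strong parents can change it arbitrarily. No probability is bounded from below.

A set of nodes is \emph{closed} if it contains the strong parents of each of its members. The \emph{closure} $\overline G$ is obtained by enlarging each parent set to the smallest closed set containing it. The new edges are weak. A $\Lambda$-moderate network on $G$ is also one on $\overline G$, and $\overline G=G$ if there are no strong edges.

\paragraph{Our Results.}
We answer Question~\ref{question} for moderate networks whose closure has bounded in-degree. Throughout, $O(\cdot)$ hides only absolute constants.

\begin{theorem}[Main]\label{thm:main}
Let $0<\eps,\tau<1/2$, $\Lambda\ge2$ and $r\ge1$. Let $P$ be a $\Lambda$-moderate Bayesian network on $\Sigma^d$ with graph $G$. Suppose that $\overline G$ has in-degree at most $r$ and that its table has $m$ entries. Let $S$ be an $\eps$-corrupted set of
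\[
N\ \ge\ C\,2^r m\log(2^rm/\tau)/\eps^2
\]
samples from $P$, where $C$ is an absolute constant. Given $G$, its strong edges, $\Lambda,\eps,\tau$ and $S$, we can compute in time $N^{O(1)}$ a Bayesian network $P'$ on $\overline G$ such that, with probability at least $1-\tau$,
\[
\dtv(P,P')\ \le\ \Lambda^{O(r^3)}\,\eps\log^{r+2}(1/\eps)\;.
\]
\end{theorem}

Declaring all edges weak, or all edges strong, gives two special cases.

\begin{corollary}\label{cor:main}
Fix constants $f$, $\Lambda$ and $h$. Over any alphabet, the following networks of in-degree at most $f$ can be learned from $\eps$-corrupted samples, in time polynomial in $d$, $|\Sigma|$ and $1/\eps$, to total variation error $\eps\cdot\mathrm{polylog}(1/\eps)$.
\begin{enumerate}
\item[(a)] Networks of any depth in which the parents of a node change its conditional probabilities by a factor of at most $\Lambda$. Here $r=f$, and the output is a network on $G$.
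\item[(b)] Networks with arbitrary tables in which every directed path has at most $h$ edges. Here $r\le hf^h$.
\end{enumerate}
\end{corollary}

For constant $c$ and $\alpha$, every network covered by~\cite{CDKS18,CL21} falls under (a), with $\Lambda=1/c$ and $f\le\log_2(1/\alpha)$. Part (a) also contains networks for which $c$ and $\alpha$ are arbitrarily small, such as sigmoid networks with bounded in-degree, bounded weights and arbitrary biases. Part (b) allows deterministic nodes.

For constant $\Lambda$ and $r$, the error is optimal up to logarithmic factors, since error $\Omega(\eps)$ is unavoidable even for one variable. Efficient statistical query algorithms must lose a factor $\sqrt{\log(1/\eps)}$ even without edges~\cite{DKS22}. For binary networks the sample complexity is also optimal up to logarithmic factors, by the lower bound for clean samples in~\cite{CDKS17}.

The theorem has limits. It does not cover arbitrary tables on graphs of unbounded depth, and its running time is not nearly linear. When $c$ and $\alpha$ are constants, the earlier bounds have a smaller power of the logarithm. One can obtain the better of the two errors, up to a constant, by running both algorithms and applying a Scheff\'e test~\cite{DL01} on held-out samples.

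\paragraph{Related Work.}
Efficient robust estimation in high dimensions began with~\cite{DKK16,LRV16}. For arbitrary binary product distributions, \cite{DKK16} obtained error $\widetilde O(\sqrt\eps)$, and Arulandu, Diakonikolas, Kane and Li~\cite{ADKL25} improved this to $O(\eps\log(1/\eps))$. The latter result answers Question~\ref{question} for binary networks without edges. Together with~\cite{CDKS18,CL21}, it is the closest work to ours. We are not aware of a published efficient algorithm with dimension-independent error for either class in Corollary~\ref{cor:main}. Related problems include robust learning of Ising models under Dobrushin's condition~\cite{DKSS21}, robust mean estimation with missing entries~\cite{HR21}, and learning misspecified autoregressive models, for which computational barriers are known~\cite{RBH25}.

\subsection{Overview of Algorithmic Techniques}\label{ssec:techniques}

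The adversary can overwrite any row with $\pi_k<\eps$, so we cannot hope to learn every row. We aim instead to learn all rows outside an exceptional family that a random sample is unlikely to meet. The algorithm has three stages.

The first stage estimates the probabilities $\pi_k$ within a constant factor. A few corrupted samples can inflate many rare configurations only by making them occur together too often. In a moderate network, two configurations are nearly independent given the variables they share. We enforce this property with a filter in the style of~\cite{DKK16}. The difficulty is that the filter normalizes by its own estimates. An underestimate makes good samples look like outliers, and deleting them creates more underestimates. We bound this cascade with a marking argument in the spirit of hypergraph containers~\cite{BMS15,ST15}.

The second stage finds a pilot network $Q$ whose squared Hellinger distance from $P$ is proportional to $\eps$. As in~\cite{CDKS18,CL21}, we expand each sample into a vector of residuals indexed by the table. These vectors depend on the unknown table, so we search for the table and the good samples together. We use a small semidefinite relaxation related to those of~\cite{HL18,KSS18}, and round it by taking a median for each entry. Medians keep the pilot moderate.

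The pilot may still have total variation error of order $\sqrt\eps$. The third stage corrects it with one linear step, as in Le Cam's one-step estimators. The main observation is that, near a moderate network, total variation distance is always witnessed by a linear function of the residuals with light tails. The relaxed set of such tests is cut out by linear constraints on the diagonal of a positive semidefinite matrix, so the correction is a convex program. Semidefinite test families adapted to total variation distance were used earlier for untrusted batches~\cite{JO20} and product distributions~\cite{ADKL25}. Our constraints are a weighted form of the spreadness condition in~\cite{ALWZ21}.

\paragraph{Organization.}
Section~\ref{sec:prelims} states the facts about moderate networks that we use. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:main} from a sequence of lemmas. Section~\ref{sec:concl} lists open problems. The lemmas are proved in the appendices.

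\section{Technical Preliminaries}\label{sec:prelims}

From now on we replace $G$ by $\overline G$, so every parent set is closed. In this section $P$ and $Q$ have tables $p$ and $q$ with positive entries. The proofs are in Appendix~\ref{app:prelims}.

For a measure $W$ on $\Sigma^d$, we write $|W|$ for its total mass and $\E_W f=\sum_xW(x)f(x)$, without normalization. We view a partial assignment $T$ as a set of (node, value) pairs. Let $\chi_T(x)$ be $1$ if $x$ \emph{satisfies} $T$, that is, agrees with it, and $0$ otherwise. Put $W(T)=\E_W\chi_T$ and $\chi_k=\chi_{\Pi_k}$. Two partial assignments are \emph{compatible} if some point satisfies both.

\begin{definition}
A \emph{pattern} is an assignment to a closed subset, possibly empty, of some parent set. For a family $\mathcal F$ of patterns or rows, $U(\mathcal F)$ is the set of points that satisfy at least one member. For a measure $W$ and patterns $T,T'$, let
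\[
Z^W_{T,T'}=\frac{W(T)\,W(T')}{W(T\cap T')}
\]
if $T,T'$ are compatible and the denominator is positive, and $Z^W_{T,T'}=0$ otherwise.
\end{definition}

There are at most $n:=2^rm$ patterns. Each has at most $2^r$ subpatterns, and the intersection of two compatible patterns is a pattern. We write $\chi(x)$ for the vector of all pattern indicators.

We first compare a moderate network with an explicit product. Fix a symbol of $\Sigma$. If $T$ is an assignment to a closed set, let $\nu(T)$ be the product, over $(i,b)\in T$, of the table entry for $X_i=b$ when the strong parents of $i$ agree with $T$ and the weak parents equal the fixed symbol.

\begin{lemma}\label{lem:product}
Let $P$ be $\Lambda$-moderate. Then $\Lambda^{-|T|}\nu(T)\le P(T)\le\Lambda^{|T|}\nu(T)$ for every assignment $T$ to a closed set. Moreover, $\E_P[\chi_T\chi_{T'}]\le\Lambda^{4r}Z^P_{T,T'}$ for all patterns $T,T'$.
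\end{lemma}

A bound of the second kind limits what a measure of small mass can dominate.

\begin{lemma}\label{lem:halo}
Let $J\le W$ be measures and let $\cT$ be a family of patterns. Suppose that $\E_W\langle u,\chi\rangle^2\le K\,u^{\top}Z^Wu$ for every vector $u\ge0$ supported on $\cT$. Then the family $\mathcal F=\{T\in\cT: J(T)>W(T)/2\}$ satisfies $W(U(\mathcal F))\le2^{r+2}K|J|$.
\end{lemma}

We also need higher moments. Let $Q$ be $\Lambda$-moderate, and let $\nu$ be computed from its table. A vector $u\ge0$ indexed by rows is \emph{spread} if
\[
\sum_{k:\ \Pi_k\supseteq I}u_k\,\nu(\Pi_k)\ \le\ \Lambda^{2r}\nu(I)\qquad\text{for every pattern }I\;.
\]

\begin{lemma}\label{lem:spread}
(i) If $\psi_1,\dots,\psi_d\ge0$ are functions with $\sum_i\psi_i\le1$, then the vector $u_k=\E_Q[\psi_i\mid\chi_k=1]$, where $i$ is the node of row $k$, is spread.

(ii) If $u$ is spread, then $\|\sum_ku_k\chi_k\|_{L^t(Q)}\le(e\Lambda^3t)^r$ for every integer $t\ge1$.
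\end{lemma}

Finally, we relate distances between networks to their tables. Let $\dhel^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $h_k=\dhel^2(p_k,q_k)$. Let $e_i(x)$ be the entry that $x$ uses at node $i$. For any table $y$, let $Q_y$ be its network and put
\[
\ell_y(x)=\sum_{i=1}^d\Big(\frac{y_{e_i(x)}}{q_{e_i(x)}}-1\Big)\;.
\]
This is affine in $y$, and its summands are martingale differences under $Q$.

\begin{lemma}\label{lem:dist}
(i) $\dhel^2(P,Q)\le20\,\E_P\min\{1,\sum_kh_k\chi_k\}$.

(ii) For every table $y$, we have $\|Q_y/Q-1-\ell_y\|_{L^1(Q)}\le13\,\|\ell_y\|_{L^2(Q)}^2$.
\end{lemma}

\section{Robust Learning Algorithm}\label{sec:alg}

We state the guarantee of each stage, deduce the main theorem, and then treat the stages in turn. As is customary, we describe convex programs as being solved exactly. The ellipsoid method gives arbitrarily small errors, which affect only the constants below.

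\subsection{Main Technical Propositions and Proof of Theorem~\ref{thm:main}}

We work in the following setting. The network $P$ is $\Lambda$-moderate and its entries lie in the grid $\Theta=\{\zeta,2\zeta,\dots,1\}$, where $1/\zeta=O(d|\Sigma|/\eps)$ is an integer. The input $x^1,\dots,x^N$ differs in at most $\eps N$ positions from a clean sample with empirical distribution $\hP$.

For an entry $e=(k,b)$ of node $i$ and $\theta\in\Theta$, define the residuals
\[
f_{e,\theta}(x)=\chi_k(x)\big(\one[x_i=b]-\theta\big)\;,\qquad \xi_e(x)=f_{e,p_e}(x)/\sqrt{\pi_kp_e}\;.
\]
Let $\Omega$ be the set of points $x$ with $\sum_T\chi_T(x)/P(T)\le n/\eps$ and $\|\xi(x)\|_2^2\le n/\eps$, where $T$ ranges over patterns. Let $B=\E_P[\chi\chi^\top]+\diag(P(T))$.

\begin{lemma}\label{lem:good}
For $N$ as in Theorem~\ref{thm:main}, the following hold with probability at least $1-\tau/2$.
\begin{enumerate}
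\item[(i)] $|\hP(H)-P(H)|\le\eps$ for every halfspace $H$ in the features $\chi_T(x)$ and $\chi_k(x)\one[x_i=b]$.
\item[(ii)] $\hP(\Omega)\ge1-3\eps$, and $\E_{\hP}[\one_\Omega\chi_T]\le\frac54P(T)$ for every pattern $T$.
\item[(iii)] $\E_{\hP}[\one_\Omega\chi\chi^\top]\preceq2B$, \ $\E_{\hP}[\one_\Omega\xi\xi^\top]\preceq2I$, \ and \ $\|\E_{\hP}[\one_\Omega\xi]\|_2\le3\sqrt\eps$.
\end{enumerate}
\end{lemma}

We assume these conditions for the rest of the section. Note that every set $U(\mathcal F)$ is a halfspace as in (i). Below, $\eps_1$, $\eps_2$ and $\eta$ are bounds of the form $\Lambda^{O(r^3)}\eps$, each at least $\eps$, that are determined by the proofs and known to the algorithm.

Given estimates $\hpi_k$, call row $k$ \emph{accurate} if $\pi_k/2\le\hpi_k\le3\pi_k$.

\begin{proposition}[Trimming]\label{prop:trim}
Algorithm~\ref{alg:trim} returns in polynomial time estimates $\hpi_k\ge\eps/n$ such that the family $\mathcal F$ of inaccurate rows has $P(U(\mathcal F))\le\eps_1$.
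\end{proposition}

\begin{proposition}[Pilot]\label{prop:pilot}
Given such estimates, Algorithm~\ref{alg:pilot} returns in polynomial time a $\Lambda^2$-moderate table $q$ with entries at least $\zeta/|\Sigma|$. There is a set $\cR$ of rows such that
\[
P(U(\cR^c))+\sum_{k\in\cR}\pi_k\,\dhel^2(p_k,q_k)\ \le\ \eps_2\;.
\]
\end{proposition}

\begin{proposition}[Refinement]\label{prop:refine}
Given such a table, Algorithm~\ref{alg:refine} returns in polynomial time a network that, with probability at least $1-\tau/4$, is within total variation distance $\Lambda^{O(r^3)}\eps\log^{r+2}(1/\eps)$ of $P$.
\end{proposition}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
We may assume $\eps<1/100$, since otherwise the bound is trivial. It remains to put the table on a grid, which we do only in the analysis.

Let $\gamma=\eps/(4d)$ and $1/\zeta=\lceil2|\Sigma|/\gamma\rceil$. Mix each row with the uniform distribution at rate $\gamma$. The table stays $\Lambda$-moderate, and every entry is now at least $2\zeta$. Round each entry up or down to a multiple of $\zeta$ so that the rows still sum to one. Each entry changes by a factor in $[1/2,3/2]$, so the new table is $3\Lambda$-moderate.

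Each row has moved by at most $2\gamma$ in total variation distance, so the network has moved by at most $\eps/2$. By coupling and Hoeffding's inequality, with probability at least $1-\tau/4$ the input differs in at most $2\eps N$ positions from a clean sample of the new network. Now apply Lemma~\ref{lem:good} and the three propositions with $(2\eps,3\Lambda)$ in place of $(\eps,\Lambda)$.
\end{proof}

\subsection{Algorithm {\tt Trim}}\label{ssec:trim}

Set
\[
\lambda=\Lambda^{4r}\;,\qquad\delta=\frac1{2^{r+3}\lambda}\;,\qquad A=8\,(2+2^r/\delta)^r\;,\qquad K=40A\lambda\;.
\]
Both $A$ and $K$ are $\Lambda^{O(r^2)}$.

\begin{algorithm}[ht]
\caption{\tt Trim}\label{alg:trim}
\begin{algorithmic}[1]
\STATE Let $W$ be the empirical distribution of the input.
\FOR{$s=1,\dots,r$}
\WHILE{some $M\succeq0$ with nonnegative entries, supported on the patterns of size at most $s$, satisfies $\E_W[\chi^\top M\chi]>K\langle M,Z^W\rangle$}
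\STATE Let $\varphi(x)=\chi(x)^\top M\chi(x)$, and let $\varphi_{\max}$ be its maximum on the support of $W$.
\STATE Multiply each $W(x)$ by $1-\varphi(x)/\varphi_{\max}$.
\ENDWHILE
\ENDFOR
\STATE Return $\hpi_k=\max\{W(\Pi_k),\eps/n\}$ for every row $k$.
\end{algorithmic}
\end{algorithm}

Each iteration solves a semidefinite program and removes a point from the support of $W$, so there are at most $N$ iterations.

\paragraph{Bounding the Cascade.}
The following marking process is used only in the analysis. Its input is a decreasing sequence of measures $\hP\ge\mu_1\ge\mu_2\ge\cdots$. Initially no pattern is marked. At any moment, $U$ is the set of points that satisfy a marked pattern. A pattern is \emph{live} if it contains no marked pattern. The \emph{load} of a pattern $I$ is the sum of $P(T)/P(I)$ over marked $T\supsetneq I$. In step $j$ we apply these rules for as long as possible:
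\begin{enumerate}
\item[(a)] If a live pattern has load greater than $\delta$, mark it.
\item[(b)] If (a) does not apply and a live pattern $T$ has $\E_{\mu_j}[\chi_T\one_{U^c}]<\frac34P(T)$, mark it.
\end{enumerate}
Let $U_j$ be the set $U$ at the end of step $j$, and put
\[
L_j=1-|\mu_1|+\sum_{i<j}(\mu_i-\mu_{i+1})(U_i^c)\;.
\]
Mass that is deleted inside the marked region does not count toward $L_j$. The next lemma shows that such deletions cannot make the region large.

\begin{lemma}\label{lem:mark}
For every $j$, we have $P(U_j)\le A(L_j+\eps)$. Every pattern $T$ satisfied by a point outside $U_j$ has $\mu_j(T)\ge\frac34P(T)$.
\end{lemma}

For a single measure $\mu\le\hP$, this gives
\begin{equation}\label{eq:single}
P\Big(U\big(\{T:\mu(T)<\tfrac34P(T)\}\big)\Big)\ \le\ A\,(1-|\mu|+\eps)\;.
\end{equation}

\paragraph{The Effect of One Round.}
Write $W=\Wg+\Wb$, where $\Wg$ comes from the uncorrupted samples that lie in $\Omega$. By Lemma~\ref{lem:good}(ii), we always have $|\Wb|\le4\eps$ and $\Wg(T)\le\frac54P(T)$. Call $T$ \emph{inflated} if $W(T)>\frac52P(T)$. At the end of round $s$, let $V_s$ be the set of points that satisfy an inflated pattern of size at most $s$, and let $\eta_s=1-\Wg(V_s^c)$. Initially $V_0=\emptyset$ and $\eta_0\le4\eps$.

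\begin{lemma}\label{lem:round}
For $1\le s\le r$, we have $\eta_s\le4A(\eta_{s-1}+\eps)+2^{r+4}K\eps$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:trim}]
Lemma~\ref{lem:round} gives $\eta_r\le\Lambda^{O(r^3)}\eps$. An inaccurate row is inflated, or has $W(\Pi_k)<\frac34\pi_k$, or has $\pi_k<\eps/n$. A sample from $P$ meets a row of the first kind with probability at most $P(V_r)\le\hP(V_r)+\eps\le\eta_r+\eps$. For the second kind, \eqref{eq:single} with $\mu=\Wg$ gives the bound $A(\eta_r+\eps)$. For the third kind, a union bound gives $\eps$.
\end{proof}

\subsection{Algorithm {\tt Pilot}}\label{ssec:pilot}

Let $\eps'=\eps_1+5\eps$. We use formal variables $w_1,\dots,w_N$ that indicate which samples are kept. A \emph{pseudo-measure} is a linear functional $\pE$ on polynomials of degree at most two in $w$ that is nonnegative on squares and has $\pE[w_j^2]=\pE[w_j]$. It is described by a positive semidefinite matrix of order $N+1$. It respects every quadratic inequality that is valid on $\R^N$, and $0\le\pE[w_j]\le\pE[1]$.

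The program has a pseudo-measure $\pE_{e,\theta}$ for each entry $e$ and each $\theta\in\Theta$. It represents the part of the solution in which entry $e$ has value $\theta$. We write $\rho_e(\theta)=\pE_{e,\theta}[1]$.

\begin{algorithm}[ht]
\caption{\tt Pilot}\label{alg:pilot}
\begin{algorithmic}[1]
\STATE Find pseudo-measures $\pE_{e,\theta}$ that satisfy (S1)--(S3).
\STATE (S1) The sum $\pE=\sum_\theta\pE_{e,\theta}$ is the same for all $e$, with $\pE[1]=1$ and $\pE[\sum_jw_j]\ge(1-\eps')N$.
\STATE (S2) We have $\Gamma\preceq4I$ and $\one^\top\Gamma\one\le16\eps'N$, where
\[
\Gamma_{j,j'}=\frac1N\sum_{e=(k,b)}\ \sum_{\theta\in\Theta}\frac{f_{e,\theta}(x^j)\,f_{e,\theta}(x^{j'})}{\hpi_k\,\theta}\ \pE_{e,\theta}[w_jw_{j'}]\;.
\]
\STATE (S3) $\rho_{(k',b)}([0,\Lambda\theta])\ge\rho_{(k,b)}([0,\theta])$ for all siblings $k,k'$, all $b\in\Sigma$ and all $\theta\in\Theta$.
\STATE Let $\widetilde q_e$ be the least $\theta\in\Theta$ with $\rho_e([0,\theta])\ge1/2$.
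\STATE Return $q_{k,b}=\widetilde q_{k,b}/\sum_{b'}\widetilde q_{k,b'}$.
\end{algorithmic}
\end{algorithm}

This is a semidefinite program of polynomial size. Let $\cC$ index the uncorrupted samples that lie in $\Omega$ and meet no inaccurate row. By Lemma~\ref{lem:good} and Proposition~\ref{prop:trim}, $|\cC|\ge(1-\eps')N$. Define the linear form $g_k=\frac1N\sum_{j\in\cC}w_j\chi_k(x^j)$.

\begin{lemma}\label{lem:sdp}
The constraints (S1)--(S3) are feasible, and every solution satisfies
\[
\sum_{\substack{e=(k,b)\\ k\ \mathrm{accurate}}}\ \sum_{\theta\in\Theta}\big(\sqrt{p_e}-\sqrt\theta\big)^2\ \frac{\pE_{e,\theta}[g_k^2]}{\pi_k}\ \le\ 280\,\eps'\;.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Let $\cR$ be the set of accurate rows with $\pE[g_k]\ge\frac34\pi_k$. Consider the measure that puts mass $\pE[w_j]/N$ on $x^j$ for each $j\in\cC$. It is at most $\hP$ and has mass at least $1-2\eps'$. So \eqref{eq:single} gives $P(U(\cR^c))\le\eps_1+A(2\eps'+\eps)$.

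Fix $e=(k,b)$ with $k\in\cR$. Let $\Theta_e=\{\theta\ge\widetilde q_e\}$ if $p_e\le\widetilde q_e$, and $\Theta_e=\{\theta\le\widetilde q_e\}$ otherwise. On $\Theta_e$ we have $|\sqrt{p_e}-\sqrt\theta|\ge|\sqrt{p_e}-\sqrt{\widetilde q_e}|$. Since $\widetilde q_e$ is a median, $\rho_e(\Theta\setminus\Theta_e)\le1/2$. Lemma~\ref{lem:good}(ii) gives $\pE_{e,\theta}[g_k]\le\frac54\pi_k\rho_e(\theta)$, and therefore
\[
\sum_{\theta\in\Theta_e}\pE_{e,\theta}[g_k]\ \ge\ \tfrac34\pi_k-\tfrac58\pi_k\ =\ \pi_k/8\;.
\]
By Cauchy--Schwarz, $\sum_{\theta\in\Theta_e}\pE_{e,\theta}[g_k^2]\ge\pi_k^2/64$. Lemma~\ref{lem:sdp} now yields
\[
\sum_{k\in\cR}\pi_k\,\big\|\sqrt{p_k}-\sqrt{\widetilde q_k}\big\|_2^2=O(\eps')\;.
\]
The vector $\sqrt{q_k}$ is the unit vector closest to $\sqrt{\widetilde q_k}$, so $\dhel(p_k,q_k)\le2\|\sqrt{p_k}-\sqrt{\widetilde q_k}\|_2$. This proves the error bound.

Taking $\theta=\widetilde q_{k,b}$ in (S3) shows that $\widetilde q_{k',b}\le\Lambda\widetilde q_{k,b}$ for siblings. Their row sums are then also within a factor $\Lambda$, so $q$ is $\Lambda^2$-moderate. Its entries are at least $\zeta/|\Sigma|$ because $\zeta\le\widetilde q_e\le1$.
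\end{proof}

\subsection{Algorithm {\tt Refine}}\label{ssec:refine}

Let $Q$ be the pilot network. In this subsection, norms of functions are taken under $Q$, and spreadness refers to $Q$ with $\Lambda^2$ in place of $\Lambda$.

\paragraph{Linearization.}
Up to a small error, the density of $P$ with respect to $Q$ lies in an affine family.

\begin{lemma}\label{lem:linear}
There are a bound $\eta=\Lambda^{O(r)}\eps_2$ and a table $y^*$ such that $\|\ell_{y^*}\|_2^2\le\eta$ and $\|P/Q-1-\ell_{y^*}\|_1\le\eta$.
\end{lemma}

We may assume $\eta\le1/4$, since otherwise Proposition~\ref{prop:refine} is trivial.

\paragraph{The Tests.}
Define a vector $z(x)$, indexed by $0$ and the entries, by $z_0=1$ and $z_{k,b}(x)=\chi_k(x)(\one[x_i=b]-q_{k,b})$. Let $\cM$ be the set of matrices $M\succeq0$ on this index set such that all diagonal entries are at most $1$ and the vector
\[
u_k=\sum_bq_{k,b}\,M_{(k,b),(k,b)}
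\]
is spread. This set is compact and convex, and optimizing over it is a semidefinite program. Its members detect total variation distance and have light tails.

\begin{lemma}\label{lem:tests}
(i) Let $\ell=\ell_y-\ell_{y'}$ for two tables $y,y'$. There is a linear function $h$ of $z$ with $\E_Q[\ell h]=\Omega(\|\ell\|_1)$ such that $h^2$, $(1+h)^2$ and $(1-h)^2$ are all of the form $z^\top Mz$ with $M\in\cM$.

(ii) There is $R=\Lambda^{O(r)}\log^{r+2}(1/\eps)$, with $R\ge1$, for which the following holds. Let $M\in\cM$, let $z=z(X)$ with $X\sim Q$, and let $g$ be an independent standard Gaussian. Then both $Y=z^\top Mz$ and $Y=g^2z^\top Mz$ satisfy $\E[Y^2\one_{Y>R}]\le\eps^2R^2$.
\end{lemma}

\paragraph{The Convex Program.}
For $w\in[0,1]^N$, write $\E_wf=\frac1N\sum_jw_jf(x^j)$. For a table $y$, let $F_y(M)=\E_Q[(1+\ell_y)\,z^\top Mz]$.

\begin{algorithm}[ht]
\caption{\tt Refine}\label{alg:refine}
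\begin{algorithmic}[1]
\STATE Find $w\in[0,1]^N$ and a table $y$ such that $\E_w1\ge1-11\eta$, \ $\|\ell_y\|_2^2\le\eta$, \ and
\[
\big|\E_w[z^\top Mz]-F_y(M)\big|\le16\,\eta R\qquad\text{for all }M\in\cM\;.
\]
\STATE Return $Q_y$.
\end{algorithmic}
\end{algorithm}

The constraints are convex in $(w,y)$, and optimizing over $\cM$ gives a separation oracle. The coefficients of $F_y(M)$ and $\|\ell_y\|_2^2$ are polynomially many expectations, under the known network $Q$, of polynomially bounded functions. We estimate them by sampling from $Q$. With probability at least $1-\tau/4$, both quantities are then known within $\eta$ for all $y$ and $M$. Relaxing the constraints by this amount preserves feasibility and changes only the constants in the proof below.

\begin{lemma}\label{lem:stable}
(i) If $w\in[0,1]^N$ is supported on the uncorrupted samples and $\E_w1\ge1-\gamma$, then $\E_w[z^\top Mz]\ge F_{y^*}(M)-(5\eta+\gamma)R$ for all $M\in\cM$.

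(ii) There is $w^*$, supported on the uncorrupted samples, such that $(w^*,y^*)$ is feasible.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Let $(w,y)$ be feasible. Put $\ell=\ell_y-\ell_{y^*}$ and $D=\|\ell\|_1$, and take $h$ from Lemma~\ref{lem:tests}(i). Subtracting the constraints for $(w,y)$ and $(w^*,y^*)$ gives
\[
(\E_w-\E_{w^*})[z^\top Mz]=\E_Q[\ell\,z^\top Mz]\pm O(\eta R)\qquad\text{for all }M\in\cM\;.
\]
We apply this to $4h=(1+h)^2-(1-h)^2$ and to $h^2$. By Lemma~\ref{lem:tests}(ii), $\E_Q[\ell h^2]\le RD+\|\ell\|_2\,\eps R$. Hence
\begin{equation}\label{eq:two}
(\E_w-\E_{w^*})h\ge\Omega(D)-O(\eta R)\;,\qquad(\E_w-\E_{w^*})h^2\le RD+O(\eta R)\;.
\end{equation}

Let $w^\circ=\min\{w,w^*\}$. It is supported on the uncorrupted samples and has mass at least $1-22\eta$. Lemma~\ref{lem:stable}(i) and the feasibility of $(w^*,y^*)$ give $\E_{w^*-w^\circ}h^2=O(\eta R)$. The second bound in \eqref{eq:two} then gives $\E_{w-w^\circ}h^2\le RD+O(\eta R)$. Both $w-w^\circ$ and $w^*-w^\circ$ are nonnegative and have mass $O(\eta)$. By Cauchy--Schwarz,
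\[
(\E_w-\E_{w^*})h\ \le\ O\big(\sqrt{\eta RD}+\eta\sqrt R\big)\;.
\]
Together with the first bound in \eqref{eq:two}, this forces $D=O(\eta R)$. Finally, by Lemmas~\ref{lem:linear} and~\ref{lem:dist}(ii),
\[
2\dtv(P,Q_y)\le\|P/Q-1-\ell_{y^*}\|_1+D+\|Q_y/Q-1-\ell_y\|_1=O(\eta R)\;.\qedhere
\]
\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

Small probabilities do not by themselves prevent efficient robust learning of Bayesian networks. Nearly optimal error is possible whenever the in-degree is bounded and the edges with unbounded multiplicative effect form no long path.

The main remaining question is whether any dimension-independent error can be achieved in polynomial time for all tables on all graphs. Within our setting, it would be useful to identify the strong edges from the data, to return a network on $G$ when $\overline G\ne G$, and to reduce the running time and the dependence on $\Lambda$ and $r$.

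\appendix

\section{Omitted Proofs from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Write $P(T)$ as the product, over $(i,b)\in T$, of the probability that $X_i=b$ given that the earlier nodes of $T$ take their assigned values. The strong parents of $i$ are among these nodes. So each factor is an average of entries from siblings of the row used in $\nu(T)$, and it is within a factor $\Lambda$ of the corresponding factor of $\nu(T)$.

If $T,T'$ are compatible assignments to closed sets, the definition of $\nu$ gives
\begin{equation}\label{eq:modular}
\nu(T\cup T')\,\nu(T\cap T')=\nu(T)\,\nu(T')\;.
\end{equation}
For patterns, the sizes of these four assignments sum to at most $4r$, which gives the second claim. For incompatible patterns, both sides of that claim vanish.
\end{proof}

The next proof follows the classical route from covering lemmas to maximal inequalities~\cite{CF75}.

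\begin{proof}[Proof of Lemma~\ref{lem:halo}]
Order $\mathcal F$, and let $E_T$ be the set of points for which $T$ is the first satisfied member. Put $a=W(U(\mathcal F))=\sum_TW(E_T)$. Let $u_T=W(E_T)/W(T)$ for $T\in\mathcal F$, let $u_T=0$ otherwise, and let $Y=\langle u,\chi\rangle$. Then $\E_JY\ge a/2$. For any pattern $I$, the sets $E_{T'}$ with $T'\supseteq I$ are disjoint and their points satisfy $I$. Hence
\[
\E_WY^2\le K\sum_{T\in\mathcal F}W(E_T)\sum_{I\subseteq T}\ \sum_{T'\supseteq I}\frac{W(E_{T'})}{W(I)}\le2^rKa\;.
\]
By Cauchy--Schwarz, $a^2/4\le|J|\,\E_JY^2\le2^rKa|J|$.
\end{proof}

The moment computation below is the usual one for subgraph counts; see~\cite{JOR04}.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
(i) The rows of one node are disjoint events, so
\[
\sum_{k:\,\Pi_k\supseteq I}u_kQ(\Pi_k)\le\E_Q\Big[\chi_I\sum_i\psi_i\Big]\le Q(I)\;.
\]
Now apply Lemma~\ref{lem:product} to both sides.

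(ii) By Lemma~\ref{lem:product}, the $t$-th moment is at most $\Lambda^{rt}\sum u_{k_1}\cdots u_{k_t}\,\nu(\Pi_{k_1}\cup\dots\cup\Pi_{k_t})$, summed over compatible tuples. Let $T$ be an assignment to a closed set of size at most $rt$. It has at most $\sum_{j\le r}\binom{rt}{j}\le(et)^r$ subsets of size at most $r$. Group the rows compatible with $T$ by the pattern $I=\Pi_k\cap T$. Then \eqref{eq:modular} and spreadness give
\[
\sum_ku_k\,\nu(T\cup\Pi_k)\le\nu(T)\sum_I\ \sum_{k:\,\Pi_k\supseteq I}u_k\frac{\nu(\Pi_k)}{\nu(I)}\le(et)^r\Lambda^{2r}\nu(T)\;.
\]
Use this to sum over $k_t,k_{t-1},\dots,k_1$ in turn.
\end{proof}

Part (i) of Lemma~\ref{lem:dist} is a form of the approximate subadditivity of squared Hellinger distance (see~\cite{Jay09}). We include a proof.

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
(i) Let $V_i(x)$ be the sum of $h_k$ over the rows that $x$ uses at nodes $1,\dots,i$. It is determined by $x_1,\dots,x_{i-1}$. Put $v=\E_P\min\{1,V_d\}$. Let $P'$ draw node $i$ as $P$ does if $V_i\le1$, and as $Q$ does otherwise. Then $\dhel^2(P,P')\le2\dtv(P,P')\le2P(V_d>1)\le2v$.

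Let $a_i$ be the squared Hellinger distance between the conditional distributions of $P'$ and $Q$ at node $i$, and let $V'=\sum_ia_i$. Then $V'\le1$ and $\E_{P'}V'=\E_PV'\le v$. Let $\mu$ draw each node from the normalized geometric mean of these two conditional distributions. We have
\[
\sqrt{P'Q}=\mu\prod_i(1-a_i/2)\ge\mu\,(1-V'/2)\ge\mu/2\;.
\]
Put $H=\dhel(P',Q)$. Using $\sqrt{P'Q}\le P'+\sqrt{P'}\,|\sqrt Q-\sqrt{P'}|$ and Cauchy--Schwarz,
\[
H^2=2-2\sum_x\sqrt{P'Q}\le\E_\mu V'\le2\sum_x\sqrt{P'Q}\,V'\le2v+2\sqrt v\,H\;.
\]
So $H^2\le8v$, and $\dhel^2(P,Q)\le2\cdot2v+2\cdot8v=20v$.

(ii) Let $\delta_i$ be the summands of $\ell=\ell_y$. Put $s=\sum_i\delta_i^2$ and $L=Q_y/Q=\prod_i(1+\delta_i)$. If $s\le1/4$, then $\ln(1+\delta_i)\ge\delta_i-\delta_i^2$ for all $i$, so $L\ge e^{\ell-s}\ge1+\ell-s$. If $s>1/4$, then $1+\ell-L\le1+|\ell|\le6s+\ell^2/2$. Since $\E_Q[L-1-\ell]=0$ and $\E_Qs=\E_Q\ell^2$, we get
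\[
\E_Q|L-1-\ell|=2\,\E_Q(1+\ell-L)_+\le13\,\E_Q\ell^2\;.\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

We use four standard results.

\begin{fact}\label{fact:tools}
There is an absolute constant $C_0$ for which the following hold.
\begin{enumerate}
\item[(a)] {\rm(VC inequality~\cite{DL01}.)} With $N\ge C_0(D+\log(1/\tau))/\eps^2$ independent samples from a distribution on $\R^D$, with probability at least $1-\tau$ the empirical probability of every halfspace is within $\eps$ of its true probability.
\item[(b)] {\rm(Matrix Chernoff bound~\cite{Tro12}.)} If $y_1,\dots,y_N\in\R^D$ are i.i.d., $\|y_j\|_2^2\le\beta$ and $\E[y_jy_j^\top]\preceq I$, then $\frac1N\sum_jy_jy_j^\top\preceq2I$ with probability at least $1-De^{-N/(3\beta)}$.
\item[(c)] {\rm(Rosenthal inequality~\cite{Pin94}.)} Let $\delta_i$ be martingale differences in a Euclidean space with $\|\delta_i\|\le\beta$, and let $V=\sum_i\E[\|\delta_i\|^2\mid\text{past}]$. For $t\ge1$, the $L^{2t}$ norm of $\|\sum_i\delta_i\|$ is at most $C_0\big(t\beta+\sqrt{t\,\|V\|_{L^t}}\big)$.
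\item[(d)] {\rm(Davis inequality~\cite{Dav70}.)} Real martingale differences satisfy $\E|\sum_i\delta_i|\le C_0\,\E(\sum_i\delta_i^2)^{1/2}$.
\end{enumerate}
\end{fact}

\subsection{Conditions on the Clean Samples}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We show that each statement fails with probability at most $\tau/12$ when $C$ is large enough. Part (i) is Fact~\ref{fact:tools}(a) in dimension at most $2n$.

The coordinates of $\xi$ at one node have mean zero given the earlier nodes, and different rows of one node are disjoint events. So $\E_P\xi=0$, and $\E_P[\xi\xi^\top]$ is block diagonal with blocks $I-\sqrt{p_k}\sqrt{p_k}^{\,\top}\preceq I$. Both quantities in the definition of $\Omega$ therefore have mean at most $n$, and Markov's inequality gives $P(\Omega^c)\le2\eps$. The first claim of (ii) follows from Hoeffding's inequality. If $P(T)<\eps/n$, then no point of $\Omega$ satisfies $T$. For the other patterns, the second claim follows from the Chernoff bound and a union bound.

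On $\Omega$, both $B^{-1/2}\chi$ and $\xi$ have squared norm at most $n/\eps$. So Fact~\ref{fact:tools}(b) gives the two matrix inequalities in (iii). Next, $\|\E_P[\one_\Omega\xi]\|_2=\|\E_P[\one_{\Omega^c}\xi]\|_2\le\sqrt{2\eps}$ by Cauchy--Schwarz. Apply Fact~\ref{fact:tools}(c) with $t=\lceil\ln(12/\tau)\rceil$, and then Markov's inequality. The empirical mean of $\one_\Omega\xi$ is within $O(t\sqrt{n/\eps}/N+\sqrt{tn/N})\le\sqrt\eps$ of its expectation.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{ssec:trim}}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
A pattern satisfied by a point outside $U_j$ is live. Neither rule applies at the end of step $j$, so the second claim holds.

Let $\beta$ be the sum of $P(T)$ over the patterns marked by rule (b) in the first $j$ steps. For such a $T$, let $E_T$ be the set of points that satisfy $T$ and no pattern marked before it. Just before $T$ was marked, all its subpatterns were live, and so had load at most $\delta$. If $T'$ was marked earlier and is compatible with $T$, then $T'\not\subseteq T$, so $T'\supsetneq T\cap T'$. By Lemma~\ref{lem:product},
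\[
P(T)-P(E_T)\le\lambda P(T)\sum_{I\subseteq T}\ \sum_{\text{earlier }T'\supsetneq I}\frac{P(T')}{P(I)}\le2^r\lambda\delta\,P(T)=P(T)/8\;.
\]
The sets $E_T$ are disjoint, so their union $E$ has $P(E)\ge\frac78\beta$.

If $T$ was marked in step $i$, then $\mu_i(E_T)<\frac34P(T)$, and $E_T$ is disjoint from $U_{i'}$ for all $i'<i$. Write $\hP=\mu_i+(\hP-\mu_1)+\sum_{i'<i}(\mu_{i'}-\mu_{i'+1})$, evaluate on $E_T$, and sum over $T$. This gives $\hP(E)\le\frac34\beta+L_j$.

The set $E$ is a halfspace. Indeed, let $T_1,T_2,\dots$ be all the marked patterns in order. Then $E=\{\sum_a\pm2^{-a}\chi_{T_a}>0\}$, with the sign $+$ for rule (b) and $-$ for rule (a). Lemma~\ref{lem:good}(i) now gives $\frac78\beta\le\frac34\beta+L_j+\eps$, that is, $\beta\le8(L_j+\eps)$.

It remains to account for rule (a). Let $b_s$ be the sum of $P(T)$ over the marked patterns of size at least $s$. A pattern $I$ marked by (a) has $P(I)\le\delta^{-1}\sum P(T)$, summed over marked $T\supsetneq I$. Each $T$ has at most $2^r$ subpatterns, so $b_s\le\beta+(1+2^r/\delta)\,b_{s+1}$. Since $b_{r+1}=0$, we obtain
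\[
P(U_j)\le b_0\le(2+2^r/\delta)^r\beta\le A(L_j+\eps)\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\mu_j$ be the restriction of $\Wg$ to $V_{s-1}^c$ after $j-1$ iterations of round $s$, and run the marking process on this sequence. Then $1-|\mu_1|=\eta_{s-1}$.

Consider iteration $j$, with current measure $W$ and matrix $M$. Let $\cT$ be the family of patterns of size at most $s$ that are satisfied by some point outside $U_j\cup V_{s-1}$. By Lemma~\ref{lem:mark}, $W(T)\ge\frac34P(T)$ for $T\in\cT$. Let $T,T'\in\cT$ be distinct and compatible. Then $I=T\cap T'$ has size less than $s$ and is satisfied by a point outside $V_{s-1}$. So $I$ was not inflated at the start of the round. Since $W$ only decreases, $W(I)\le\frac52P(I)$. Lemma~\ref{lem:product} gives
\[
B_{T,T'}\le\lambda Z^P_{T,T'}\le\lambda\cdot\tfrac{16}9\cdot\tfrac52\,Z^W_{T,T'}\le5\lambda Z^W_{T,T'}\;.
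\]
On the diagonal, $B_{T,T}=2P(T)\le\frac83W(T)\le5\lambda Z^W_{T,T}$. For incompatible patterns, $B_{T,T'}=0$.

Let $M'\succeq0$ be obtained from $M$ by zeroing the rows and columns outside $\cT$. Outside $U_j\cup V_{s-1}$ we have $\varphi=\chi^\top M'\chi$. Using Lemma~\ref{lem:good}(iii), and then the nonnegativity of the entries of $M$,
\[
\E_{\mu_j}[\one_{U_j^c}\varphi]\le2\langle M',B\rangle\le10\lambda\langle M,Z^W\rangle<\frac{10\lambda}K\,\E_W\varphi=\frac{\E_W\varphi}{4A}\;.
\]
Thus $L_{j+1}-L_j$ is at most $1/(4A)$ times the mass that iteration $j$ removes from $W$.

Now let $j$ index the last measure of the round, and put $a=1-|\mu_j|$. Since $W\ge\mu_j$ at that time, the round removed mass at most $a$. So $L_j\le\eta_{s-1}+a/(4A)$. All missing mass that is not counted in $L_j$ lies in $U_j$. Hence, by Lemmas~\ref{lem:good}(i) and~\ref{lem:mark},
\[
a\le L_j+\hP(U_j)\le2A(L_j+\eps)\le2A(\eta_{s-1}+\eps)+a/2\;.
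\]
This gives $a\le4A(\eta_{s-1}+\eps)$.

At the end of the round, no matrix $M=uu^\top$ with $u\ge0$ passes the test of the loop. An inflated pattern has $\Wb(T)>W(T)/2$. So Lemma~\ref{lem:halo} gives $W(V_s)\le2^{r+2}K\cdot4\eps$. The lemma follows from $\eta_s\le a+W(V_s)$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{ssec:pilot}}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Write $\xi^j=\xi(x^j)$. The set $\cC$ omits at most $\eps'N$ of the clean samples in $\Omega$. Lemma~\ref{lem:good}(iii) and Cauchy--Schwarz therefore give, for all real numbers $c_j$,
\begin{equation}\label{eq:xi}
\Big\|\frac1N\sum_{j\in\cC}c_j\xi^j\Big\|_2^2\le\frac2N\sum_{j\in\cC}c_j^2\;,\qquad
\Big\|\frac1N\sum_{j\in\cC}\xi^j\Big\|_2^2\le\big(3\sqrt\eps+\sqrt{2\eps'}\big)^2\le8\eps'\;.
\end{equation}

\emph{Feasibility.} Let $\pE_{e,\theta}$ be evaluation at $w=\one_\cC$ if $\theta=p_e$, and zero otherwise. Then (S1) holds, and (S3) holds because $p$ is $\Lambda$-moderate. The nonzero part of $\Gamma$ is the Gram matrix of the vectors $\xi^j/\sqrt N$, $j\in\cC$, with the coordinates of row $k$ multiplied by $\sqrt{\pi_k/\hpi_k}$. These vectors vanish on the inaccurate rows, and on the other rows the multiplier is at most $\sqrt2$. So (S2) follows from \eqref{eq:xi}.

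\emph{The bound.} Take any solution, and define the linear forms $a_{e,\theta}=\frac1N\sum_{j\in\cC}w_jf_{e,\theta}(x^j)$. The matrix $\Gamma$ is positive semidefinite, so (S2) gives
\begin{equation}\label{eq:first}
\sum_{e,\theta}\frac{\pE_{e,\theta}[a_{e,\theta}^2]}{\hpi_k\theta}=\frac{\one_\cC^\top\Gamma\one_\cC}N\le\frac{2\cdot\one^\top\Gamma\one+2\cdot\one_{\cC^c}^\top\Gamma\one_{\cC^c}}N\le40\eps'\;.
\end{equation}
By (S1) and \eqref{eq:xi}, writing $w_j=1-(1-w_j)$,
\begin{equation}\label{eq:second}
\sum_{e,\theta}\frac{\pE_{e,\theta}[a_{e,p_e}^2]}{\pi_kp_e}=\pE\Big\|\frac1N\sum_{j\in\cC}w_j\xi^j\Big\|_2^2\le16\eps'+\frac4N\sum_j\pE[(1-w_j)^2]\le20\eps'\;.
\end{equation}
We have the identity $(p_e-\theta)g_k=a_{e,\theta}-a_{e,p_e}$, and $(\sqrt{p_e}-\sqrt\theta)^2\le(p_e-\theta)^2/\max\{p_e,\theta\}$. So for all $w\in\R^N$,
\[
\big(\sqrt{p_e}-\sqrt\theta\big)^2g_k^2\le2a_{e,\theta}^2/\theta+2a_{e,p_e}^2/p_e\;.
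\]
Apply $\pE_{e,\theta}$, divide by $\pi_k$, and use $1/\pi_k\le3/\hpi_k$ for accurate rows. By \eqref{eq:first} and \eqref{eq:second}, the sum is at most $6\cdot40\eps'+2\cdot20\eps'=280\eps'$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{ssec:refine}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By Proposition~\ref{prop:pilot} and Lemma~\ref{lem:dist}(i), $\dhel^2(P,Q)\le20\eps_2$. On the set $E=\{x:Q(x)>4P(x)\}$ we have $(\sqrt Q-\sqrt P)^2\ge Q/4$, so $Q(E)\le80\eps_2$.

Let $\mathcal F$ be the family of rows with $Q(\Pi_k)>8\pi_k$. For such a row, more than half of $Q(\Pi_k)$ comes from $E$. Apply Lemmas~\ref{lem:product} and~\ref{lem:halo} with $W=Q$, $J=\one_EQ$ and $K=\Lambda^{8r}$. This gives $Q(U(\mathcal F))\le\Lambda^{O(r)}\eps_2$. Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, also $P(U(\mathcal F))\le\Lambda^{O(r)}\eps_2$.

Let $\cR'=\cR\setminus\mathcal F$. For $k\notin\cR'$, set $y_k^*=q_k$. For $k\in\cR'$, set
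\[
p'_{k,b}=\min\{p_{k,b},4q_{k,b}\}\;,\qquad\gamma_k=1-\sum_bp'_{k,b}\;,\qquad y_k^*=p_k'+\gamma_kq_k\;.
\]
A clipped entry has $p_{k,b}\le4(\sqrt{p_{k,b}}-\sqrt{q_{k,b}})^2$. So $\dtv(p_k,y_k^*)\le\gamma_k\le4h_k$. The ratios $y^*_{k,b}/q_{k,b}$ have mean one under $q_k$ and differ from $p'_{k,b}/q_{k,b}$ by a constant. Hence
\[
\sum_b\frac{(y^*_{k,b}-q_{k,b})^2}{q_{k,b}}\le\sum_b\frac{(p'_{k,b}-q_{k,b})^2}{q_{k,b}}\le9\sum_b\Big(\sqrt{p'_{k,b}}-\sqrt{q_{k,b}}\Big)^2\le9h_k\;.
\]
It follows that $\|\ell_{y^*}\|_2^2\le\sum_{k\in\cR'}8\pi_k\cdot9h_k\le72\eps_2$.

Couple $P$ and $Q_{y^*}$ node by node, and consider the row at which they first disagree. This gives
\[
\dtv(P,Q_{y^*})\le P\big(U(\cR^c\cup\mathcal F)\big)+\sum_{k\in\cR'}4\pi_kh_k\le\Lambda^{O(r)}\eps_2\;.
\]
Lemma~\ref{lem:dist}(ii) and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
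(i) Write $\ell=\sum_i\delta_i$, where the martingale difference $\delta_i$ is a function of $e_i(x)$. Let $\sigma=(\sum_i\delta_i^2)^{1/2}$ and $\psi_i=\delta_i/\sigma$, with $\psi_i=0$ if $\sigma=0$. Then $\sum_i\psi_i^2\le1$. For an entry $e$ of node $i$, put $v_e=\E_Q[\psi_i\mid e_i(X)=e]$. Define
\[
h=\sum_ev_ez_e=\sum_i\Big(v_{e_i(x)}-\E_Q\big[v_{e_i(X)}\mid x_1,\dots,x_{i-1}\big]\Big)\;.
\]
By the orthogonality of martingale differences and Fact~\ref{fact:tools}(d),
\[
\E_Q[\ell h]=\sum_i\E_Q[\delta_i\,v_{e_i}]=\sum_i\E_Q[\delta_i\psi_i]=\E_Q\sigma\ge\|\ell\|_1/C_0\;.
\]
We have $|v_e|\le1$, and Jensen's inequality gives $\sum_bq_{k,b}v_{k,b}^2\le\E_Q[\psi_i^2\mid\chi_k=1]$. The vector on the right is spread by Lemma~\ref{lem:spread}(i), and hence so is the vector on the left. Thus $vv^\top\in\cM$ for each choice of $v_0\in\{0,1,-1\}$, and $z^\top vv^\top z=(v_0+h)^2$.

(ii) Write $M$ as the Gram matrix of vectors $a_0$ and $a_e$, all of norm at most one. Then $z^\top Mz=\|a_0+\sum_ez_ea_e\|^2$. Grouped by nodes, $\sum_ez_ea_e$ is a martingale with increments of norm at most $2$. The sum of their conditional variances is at most $\sum_ku_k\chi_k$, where $u$ is the spread vector in the definition of $\cM$.

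Take $t=\lceil2\ln(1/\eps)\rceil+2$. By Fact~\ref{fact:tools}(c), Lemma~\ref{lem:spread}(ii) and $r\ge1$,
\[
\|z^\top Mz\|_t=O\big(t^2+t\,(e\Lambda^6t)^r\big)=O\big(t\,(e\Lambda^6t)^r\big)\;.
\]
Also $\|g^2\|_t\le2t$. So there is $R=O(t^2(e\Lambda^6t)^r)$ with $\|Y\|_t\le R/e$ for both choices of $Y$. Then
\[
\E[Y^2\one_{Y>R}]\le R^2\,\E(Y/R)^t\le e^{-t}R^2\le\eps^2R^2\;.\qedhere
\]
\end{proof}

The last proof reduces matrix tests to halfspaces by Gaussian rounding, as in~\cite{DL22}, and then uses a minimax argument, as in~\cite{DKP20}.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $M\in\cM$, and put
\[
s(x)=z(x)^\top Mz(x)\;,\qquad\Psi(x)=\E_g\min\{g^2s(x),R\}\;,\qquad\Phi(x)=\Pr\nolimits_g[g^2s(x)>R]\;.
\]
For each $x$, the variable $g^2s(x)$ has the law of $\langle v,z(x)\rangle^2$ with $v\sim\mathcal N(0,M)$. Whatever the pilot is, a set $\{x:\langle v,z(x)\rangle^2>a\}$ with $a\ge0$ is a disjoint union of two halfspaces from Lemma~\ref{lem:good}(i). Averaging over $v$ and integrating over $a\in[0,R]$, we get
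\[
|\E_{\hP}\Psi-\E_P\Psi|\le2\eps R\;,\qquad|\E_{\hP}\Phi-\E_P\Phi|\le2\eps\;.
\]
By Lemma~\ref{lem:linear}, replacing $P$ by $(1+\ell_{y^*})Q$ changes these two expectations by at most $\eta R$ and $\eta$. By Lemma~\ref{lem:tests}(ii) and Cauchy--Schwarz,
\[
\E_Q\big[(1+|\ell_{y^*}|)(s-\Psi)\big]\le2\eps R\;,\qquad\E_Q\big[(1+|\ell_{y^*}|)\Phi\big]\le2\eps\;.
\]
Since $\eps\le\eta$, we conclude that
\begin{equation}\label{eq:uniform}
|\E_{\hP}\Psi-F_{y^*}(M)|\le5\eta R\;,\qquad\E_{\hP}\Phi\le5\eta\;.
\end{equation}
Part (i) follows, because $\E_ws\ge\E_w\Psi\ge\E_{\hP}\Psi-\gamma R$.

For part (ii), set $w_j=\Psi(x^j)/s(x^j)$ on the uncorrupted samples, reading $0/0$ as $1$, and set $w_j=0$ elsewhere. The density of $g^2$ at $a>0$ is proportional to $a^{-1/2}e^{-a/2}$, so $\E(g^2-a)_+\le2\Pr[g^2>a]$ for all $a\ge0$. Taking $a=R/s(x^j)$ shows that $1-w_j\le2\Phi(x^j)$ on the uncorrupted samples. By \eqref{eq:uniform},
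\[
\E_w1\ge1-11\eta\;,\qquad\E_w[z^\top Mz]-F_{y^*}(M)\le5\eta R\;.
\]

This choice of $w$ depends on $M$. However, the left side of the last inequality is affine in each of $w$ and $M$. The set $\cM$ is compact and convex, and so is the set of weights of mass at least $1-11\eta$ on the uncorrupted samples. By the minimax theorem, a single such $w^*$ satisfies the inequality for all $M\in\cM$. Part (i) with $\gamma=11\eta$ gives the lower bound $-16\eta R$. Since $\|\ell_{y^*}\|_2^2\le\eta$, the pair $(w^*,y^*)$ is feasible.
\end{proof}

\end{document}
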